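\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Pd}{\mathbb{P}_{\delta}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Frequency priority of gradients in tanh networks\\ of any depth and input dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Background}: In a tanh network with one hidden layer and scalar input, a lower frequency contributes more than a higher one to every partial derivative of the loss, for most small weights. Xu proved this in 2018 and argued heuristically that it persists in general networks. \textbf{Contribution}: We study this comparison at arbitrary finite depth and width, for generic values of the parameters that are held fixed. i) For scalar input and hidden weights drawn from a ball of radius $\delta$, it fails with probability $e^{-\Theta(1/\delta)}$. ii) Only the first layer has to be small. When that layer is multiplied by a factor drawn from $(0,\delta)$, the failure probability at frequencies $k_1<k_2$ has the exact order $\delta e^{-\rho(k_2-k_1)/\delta}$. Here $\rho$ is the distance from the real axis to the nearest pole of the network, and it decreases strictly with each layer. iii) For vector input, priority is decided by the norm whose unit ball is the symmetric convex hull of the first-layer weights. The Euclidean ordering of non-parallel frequencies fails with positive limiting probability at finite width, and is recovered as the width grows.
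\end{abstract}

\section{Introduction}

\paragraph*{Background}
Deep neural networks (DNNs) are often seen to fit the low frequencies of a target first \cite{xzx,rahaman}. This is known as the Frequency Principle. Xu \cite{xu} explained it by splitting the squared loss into contributions $L(k)$ of single frequencies. His main result, \cite[Theorem 1]{xu}, concerns one hidden tanh layer, scalar input, and two unfitted frequencies $0<k_1<k_2$. Among the hidden weights in a ball of radius $\delta$, the proportion for which
\begin{equation}\label{eq:priority}
\left|\frac{\partial L(k_1)}{\partial\theta}\right|>\left|\frac{\partial L(k_2)}{\partial\theta}\right|\qquad\text{for every parameter }\theta
\end{equation}
tends to $1$ as $\delta\to0$. The strongest version known to us is due to Xu, Zhang, Luo, Xiao and Ma \cite[Theorem 1]{xzlxm}, who bound this proportion below by $1-Ce^{-c/\delta}$ for the same architecture. Both proofs use the closed form of the Fourier transform of one neuron. The extension to several layers and to vector input is discussed only qualitatively in \cite{xu}, where the roles of depth and width are left for future work.

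Later results for general networks concern other quantities. Rahaman et al.\ \cite{rahaman} bound the Fourier decay of ReLU networks from above. Luo et al.\ \cite{luo} bound the share of the loss decrease due to all frequencies beyond a cutoff, with constants that depend on the trajectory, and Lu et al.\ \cite{lu} prove such a bound on manifolds. Learning rates of single frequencies are known in the kernel regime of very wide networks \cite{basri,cao}, and Wang and Gu \cite{wang} give conditions for a learning order in linear models. These results do not give (\ref{eq:priority}) for a deep network. That needs a \emph{lower} bound, at a prescribed frequency, on an exponentially small oscillatory integral with no closed form.

\paragraph*{Contribution}
We prove such lower bounds. Theorem \ref{thm:ball} establishes the rate $1-Ce^{-c/\delta}$ for any number of hidden layers, shows that this rate is optimal up to the constant $c$, and identifies the exponential size of every gradient component. Theorem \ref{thm:ray} removes the smallness assumption from all layers but the first. It also determines the failure probability along rays up to a constant factor, which appears to be new even for one hidden layer. Theorem \ref{thm:dim} treats vector input, where the expected statement turns out to be false and has to be replaced by an anisotropic one.

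The proofs continue the network to complex inputs. Studying a deep tanh network through its poles, and the fact that the poles of one layer accumulate at those of the previous layer, go back to Fefferman \cite{fefferman}; see also \cite{vb}. Double poles of parameter derivatives are used in \cite{gt} to prove linear independence. We also use Cartan's minimum modulus estimate \cite{levin} and a product of directional derivatives of a kind familiar from box splines \cite{box}.

Section \ref{sec:methods} fixes the setting, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses them. The proofs are in the Appendix.

\section{Methods}\label{sec:methods}

Let $\sigma=\tanh$. We consider a fully connected DNN with input $x\in\R^d$ and $H$ hidden layers of arbitrary widths, the first of which has $n\ge d$ neurons:
\[
z^1_j=w_j\cdot x+b^1_j,\qquad z^l=W^l\sigma(z^{l-1})+b^l\quad(2\le l\le H),\qquad \Upsilon(x)=\sum_i a_i\sigma(z^H_i).
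\]
The \emph{hidden weights} are $W=(w,W^2,\dots,W^H)$, and a \emph{parameter} is any entry $\theta$ of $\Theta=(W,a,b)$. We write $\Pd$ for the uniform distribution of $W$ on the Euclidean ball $B_\delta$ of radius $\delta$ about the origin.

The target $f\in L^1(\R^d)$ is real. With $F[g](k)=\int g(x)e^{-\I k\cdot x}\dd x$, we put, as in \cite{xu,xzlxm},
\[
D(k)=F[\Upsilon](k)-F[f](k),\qquad L(k)=\tfrac12|D(k)|^2 .
\]
The transform of the bounded function $\Upsilon$ is a tempered distribution. Appendix \ref{app:grad} shows that for each $k\ne0$ and almost every $w$, it is a smooth function near $k$, and
\begin{equation}\label{eq:grad}
\partial_\theta L(k)=\Re\bigl(\overline{D(k)}\,F[\partial_\theta\Upsilon](k)\bigr).
\end{equation}
Given $k_1,k_2$, the \emph{exceptional set} $\Ex$ consists of those $\Theta$ for which (\ref{eq:priority}) fails. Positive constants $c,C$ may change from line to line. They may depend on the architecture, the target, the frequencies and the parameters held fixed, but never on $\delta$.

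\section{Theoretical framework}\label{sec:theory}

For scalar input, the poles of a first-layer neuron lie at distance at least $\pi/(2|w_j|)$ from the real axis. Deeper layers create further poles and also essential singularities. When all weights are small, the new singularities stay close to the old ones, and the decay rate of the shallow network survives.

\begin{thm}\label{thm:ball}
Let $d=1$ and $H\ge2$, and write $s=\max_j|w_j|$. For almost every $(a,b)$, the following holds for all $f$ and $0<k_1<k_2$ with $F[f](k_1)\ne0$.

(i) For every $\epsilon>0$ there are $c,C>0$ such that, for all small $\delta$, with $\Pd$-probability at least $1-Ce^{-c/\delta}$, every parameter $\theta$ satisfies
\[
|\partial_\theta L(k_1)|\ge e^{-(\pi/2+\epsilon)k_1/s}\qquad\text{and}\qquad|\partial_\theta L(k)|\le e^{-(\pi/2-\epsilon)k/s}\quad\text{for all }k\ge k_1 .
\]
In particular $\Pd(\Ex)\le Ce^{-c/\delta}$ for some $c,C>0$.

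(ii) If also $F[f](k_2)\neq0$, then $\Pd(\Ex)\ge\delta^{C}e^{-\pi(k_2-k_1)/(2\delta)}$ for all small $\delta$.
\end{thm}

Integrating the upper bound in (i) shows that $k_1$ also dominates the combined contribution of all frequencies $k\ge k_2$, in every coordinate.

Next we let the deeper weights have any size. For $d=1$, let $\rho_l$ be the half-width of the largest strip $|\Im x|<\rho_l$ to which all outputs $\sigma(z^l_i)$ of layer $l$ extend holomorphically. Let $\Theta_s$ be obtained from $\Theta$ by replacing $w$ with $sw$.

\begin{thm}\label{thm:ray}
Let $d=1$ and $H\ge1$. For almost every $\Theta$,
\[
\frac{\pi}{2\max_j|w_j|}=\rho_1>\rho_2>\dots>\rho_H>0,
\]
and for all $f$ and $0<k_1<k_2$ with $F[f](k_1)F[f](k_2)\ne0$ there are $c,C>0$ such that, for all small $\delta$,
\begin{equation}\label{eq:ray}
c\,\delta\,e^{-\rho_H(k_2-k_1)/\delta}\le\frac{|\{s\in(0,\delta):\Theta_s\in\Ex\}|}{\delta}\le C\,\delta\,e^{-\rho_H(k_2-k_1)/\delta}.
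\end{equation}
Consequently, for almost every value of the parameters other than $w$, the proportion of the ball $\{w\in\R^n:|w|<\delta\}$ on which (\ref{eq:priority}) holds tends to $1$ as $\delta\to0$.
\end{thm}

The last sentence is the conclusion of \cite[Theorem 1]{xu} at every depth, with no bound on the deeper weights.

For vector input, the relevant size of a frequency is
\begin{equation}\label{eq:norm}
\|k\|_w=\min\Bigl\{\sum_j|\lambda_j|:\sum_j\lambda_jw_j=k\Bigr\}=\max\bigl\{k\cdot y:\ |w_j\cdot y|\le1\text{ for all }j\bigr\}.
\end{equation}
The two expressions agree by linear programming duality. The unit ball of this norm is the convex hull of $\pm w_1,\dots,\pm w_n$. We assume $H\ge2$, because for $H=1$ the transform $F[\Upsilon]$ is supported on finitely many lines.

\begin{thm}\label{thm:dim}
Let $n\ge d\ge2$ and $H\ge2$. For almost every $(a,b)$, the following holds for every $f$.

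(i) If $k\neq0$ and $F[f](k)\ne0$, then with $\Pd$-probability tending to $1$ as $\delta\to0$,
\[
\Bigl|\log|\partial_\theta L(k)|+\frac\pi2\|k\|_w\Bigr|\le\log^3(1/\delta)\qquad\text{for every parameter }\theta .
\]

(ii) If $k_1\ne\pm k_2$ are nonzero and $F[f](k_1)F[f](k_2)\ne0$, then the $\Pd$-probability of (\ref{eq:priority}) converges to
\[
P_n=\mathbb P\bigl(\|k_1\|_w<\|k_2\|_w\bigr),\qquad w_1,\dots,w_n\text{ independent standard Gaussian vectors}.
\]

(iii) Let $0<|k_1|<|k_2|$. If $k_1,k_2$ are parallel, then $P_n=1$. Otherwise $0<P_n<1$ for every $n\ge d$, and $P_n\to1$ as $n\to\infty$.
\end{thm}

Since $\|k\|_w\ge|k|/\delta$ on $B_\delta$, the error in (i) is negligible against the main term.

\section{Discussions}\label{sec:disc}

\paragraph{Decay of the loss}
Consider gradient flow for $L(k_1)+L(k_2)$ and put $G_q=\nabla_\Theta L(k_q)$. Under (\ref{eq:priority}) we have $|G_1|>|G_2|$. Hence $\dot L(k_1)=-|G_1|^2-G_1\cdot G_2<0$ and $\dot L(k_1)-\dot L(k_2)=|G_2|^2-|G_1|^2<0$. Thus the comparison of instantaneous decay rates in \cite[Theorem 2]{xzlxm} also extends to deep networks.

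\paragraph{Depth and width}
When all hidden weights are small, the leading exponent of the gradients depends only on the first layer. When the deeper weights are fixed, each added layer strictly lowers the exponent in (\ref{eq:ray}), so depth weakens the preference for low frequencies. The width of the first layer has a different effect: it makes the preference isotropic.

\paragraph{Generic biases}
Some biases must be excluded. If $b=0$ and $f$ is odd, then $D(k)$ is imaginary, while $F[\partial_\theta\Upsilon](k)$ is real for every bias $\theta$. Both sides of (\ref{eq:priority}) then vanish, whatever the weights are.

\paragraph{Limitations}
i) As in \cite{xu,xzlxm}, the transform is taken over the whole space, and gradients are compared at a given parameter value. We make no claim about finite samples or whole training trajectories. ii) The best constant $c$ in Theorem \ref{thm:ball} is not determined; we know only that it is at most $\pi(k_2-k_1)/2$. iii) Theorem \ref{thm:dim} gives no rate of convergence, and our constants are not uniform in the architecture.

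\appendix

\section{Gradient calculation}\label{app:grad}

\paragraph{The Fourier transform}
Assume that any $d$ of the $w_j$ are linearly independent. For each set $S$ of $d-1$ indices, let $e_S\neq0$ be the vector of cofactors orthogonal to all $w_j$, $j\in S$; for $d=1$ take $e_\emptyset=1$. Put $P(k)=\prod_S e_S\cdot k$. Let $g$ be a smooth function of $\sigma(z^1)\in[-1,1]^n$. Since
\[
e_S\cdot\nabla_x=\sum_{j\notin S}(e_S\cdot w_j)\,\partial_{z^1_j},
\]
the set of indices differentiated in a term of $P(\nabla)g$ is contained in no $S$. It therefore has at least $d$ elements. As $\sigma''=-2\sigma\sigma'$, each term carries factors $\sigma'(z_j^1)$ for at least $d$ distinct $j$. Hence $P(\nabla)g$ and its parameter derivatives decay exponentially in $x$, locally uniformly in $\Theta$. On $\{P\ne0\}$ we obtain
\begin{equation}\label{eq:FT}
F[g](k)=\frac{F[P(\nabla)g](k)}{P(\I k)},\qquad F[x_pg](k)=\I\,\partial_{k_p}F[g](k),
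\end{equation}
and these functions are jointly smooth in $(k,\Theta)$. Pairing with test functions gives $\partial_\theta F[\Upsilon]=F[\partial_\theta\Upsilon]$ there, which proves (\ref{eq:grad}).

\paragraph{The form of the gradients}
Let $H\ge2$. For a scale $s>0$ put
\[
X=sx,\quad\omega=w/s,\quad\kappa=k/s,\quad u_j=\omega_j\cdot X+b^1_j,\quad t_j=\sigma(u_j).
\]
Write $V=W^2=\delta v$ and $U=(W^3,\dots,W^H)$, which is empty if $H=2$. Then $\Upsilon=\Psi(Vt;U)$, where $\Psi(y;U)$ is the output when $z^2=b^2+y$. Let $\psi_i=\partial_{y_i}\Psi=\partial_{b_i^2}\Psi$. The chain rule gives
\begin{equation}\label{eq:form}
\partial_\theta\Upsilon=\nu g(X),\qquad g=\chi\Phi,\qquad F[\partial_\theta\Upsilon](k)=\nu s^{-d}F[g](\kappa),
\end{equation}
with the following factors.
\begin{center}
\begin{tabular}{llll}
$\theta$ & $\nu$ & $\chi$ & $\Phi$\\\hline
entry of $a,U,b^2,\dots,b^H$ & $1$ & $1$ & $(\partial_\theta\Psi)(Vt;U)$\\
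$V_{im}$ & $1$ & $t_m$ & $\psi_i(Vt;U)$\\
$b^1_m$ & $\delta$ & $\sigma'(u_m)$ & $\sum_iv_{im}\psi_i(Vt;U)$\\
$p$-th entry of $w_m$ & $\delta/s$ & $X_p\sigma'(u_m)$ & $\sum_iv_{im}\psi_i(Vt;U)$
\end{tabular}
\end{center}
Given $(a,b)$, fix $r>0$ such that $\Psi$ and all the functions $\partial_\theta\Psi$ in the first row are holomorphic and bounded for complex $|y|\le2r$, $|U|\le12r$. We use the variable $\zeta=(v,U/r)$ and let it range over the complex ball $|\zeta|<12$. For small $\delta$, formula (\ref{eq:FT}) shows that $F[g](\kappa)$ and $D(k)$ are holomorphic in $\zeta$. All upper bounds proved below for the first row apply to $\Upsilon$ itself as well.

Let $\psi=\partial_\theta\Psi$ be as in the first row. Choose a path through $\theta$ from a neuron $i$ of layer $2$ to the output. For $\psi=\psi_i$ this path starts at $i$. We claim that for almost every $(a,b)$ there is a real $U^0$ with $|U^0|\le r/2$ and
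\begin{equation}\label{eq:nondeg}
\partial_{y_i}^{\,o}\psi(0;U^0)\ne0\qquad(0\le o\le 2d+1).
\end{equation}
By analyticity it suffices to show that none of these derivatives vanishes identically in $(a,b,U)$. If one did, $\psi(0;U)$ would be a bounded polynomial in $b^2_i$, hence independent of $b^2_i$. Set the weights on the path equal to $1$, and all other weights and all biases except $b_i^2$ equal to $0$. If $\theta$ is a weight, then $\psi(0;U)$ vanishes exactly at $b^2_i=0$. If $\theta$ is a bias, it has a strict maximum there. This proves the claim.

In the other three rows take $\psi=\psi_i$, with $i=1$ in the last two. For a multi-index $q$, consider the Taylor coefficient of $F[g](\kappa)$ at $v=0$, $U=U^0$ belonging to the monomial $\prod_jv_{ij}^{q_j}$, multiplied by $v_{im}$ in the last two rows. This coefficient equals
\begin{equation}\label{eq:coef}
\frac{\partial_{y_i}^{|q|}\psi(0;U^0)}{q!}\;\delta^{|q|}\,F[\chi t^q](\kappa).
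\end{equation}
The last factor involves only the first layer. The next lemma turns a lower bound on one such factor into a lower bound for the deep network.

\begin{lem}\label{lem:small}
Assume (\ref{eq:nondeg}) and $F[f](k)\neq0$, and let $\delta$ be small. Suppose that $|F[g](\kappa)|\le K$ and $|F[\Upsilon](k)|\le e^{-2A}$ for $|\zeta|<12$, and that
\[
\delta^{|q|}\,\bigl|\Re\bigl(\overline{F[f](k)}\,F[\chi t^q](\kappa)\bigr)\bigr|\ge Ke^{-A}\qquad\text{for some }|q|\le2d+1 .
\]
If $A\ge A_0$, then for every $T>0$ the set of real $(V,U)$ of norm at most $\delta$ with
$|\partial_\theta L(k)|<\nu s^{-d}Ke^{-T}$
has Lebesgue measure at most $Ce^{-cT/A}$. The constants $A_0,c,C$ do not depend on $w,s,\delta,K,A,T$.
\end{lem}

\begin{proof}
Put $G=F[g](\kappa)/K$, $D=D(k)$ and $R=(D^*G+DG^*)/2$, where $G^*(\zeta)=\overline{G(\bar\zeta)}$. Then $R$ is holomorphic, $|R|\le C$, and $\partial_\theta L(k)=\nu s^{-d}KR$ for real $\zeta$. Replacing $D$ by $-F[f](k)$ changes $R$ by at most $e^{-2A}$. By (\ref{eq:nondeg}), (\ref{eq:coef}) and Cauchy's estimate, some derivative of $R$ of order at most $N=2d+2$ at $\zeta^0=(0,U^0/r)$ has modulus at least $ce^{-A}-Ce^{-2A}\ge e^{-2A}$.

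All norms on polynomials of degree at most $N$ are equivalent. By Taylor's formula, the maximum of $|R|$ on the real ball of radius $\varrho\le1/2$ about $\zeta^0$ is therefore at least $ce^{-2A}\varrho^N-C\varrho^{N+1}$. Taking $\varrho$ to be a small multiple of $e^{-2A}$ gives a real $\zeta^1$ with $|\zeta^1|\le1$ and $|R(\zeta^1)|\ge e^{-CA}$.

We use Cartan's estimate in the following form \cite[Ch.~I, Theorem 11]{levin}. If $\phi$ is holomorphic on $|z|\le4e$, $\phi(0)=1$ and $0<\eta\le1$, then
\[
\log|\phi(z)|\ge-\Bigl(2+\log\frac{3e}{2\eta}\Bigr)\log\max_{|z'|\le4e}|\phi(z')|
\]
for $|z|\le2$, outside discs whose radii sum to at most $8\eta$. Since $1+4e<12$, this applies to $\phi(z)=R(\zeta^1+z\xi)/R(\zeta^1)$ for each real unit vector $\xi$. We get $\log|R(\zeta^1+z\xi)|\ge-CA(1+\log(1/\eta))$ for $z\in[0,2]$, outside a set of length $16\eta$. Take $\eta=e^{1-T/(CA)}$; if this exceeds $1$, the assertion is trivial. In polar coordinates about $\zeta^1$, the set $\{|R|<e^{-T}\}$ has measure at most $C\eta$ in the real unit ball. Returning from $\zeta$ to $(V,U)$ multiplies measures by a bounded factor.
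\end{proof}

The lower bounds on the exceptional set use an elementary fact about phases.

\begin{lem}\label{lem:phase}
Let $X_0\neq0$ be complex with $\arg X_0\notin\pi\Q$, let $0<k_1<k_2$, and let $\phi_1,\phi_2\in\R$. There are $\eta,\ell>0$ with the following property. Suppose that on an interval of length $\ell$, four continuous functions satisfy
\[
\bigl|\varphi_{q,m}(\tau)-(-k_q\tau\Re X_0+\phi_q+m\arg X_0)\bigr|\le\eta\qquad(q=1,2,\ m=0,1).
\]
Then for some $m$ there is a subinterval $[\tau_0-\eta,\tau_0+\eta]$ on which $|\cos\varphi_{2,m}|\ge\eta$, with $\cos\varphi_{1,m}(\tau_0)=0$.
\end{lem}

\begin{proof}
Note that $\Re X_0\ne0$. Consider first the exact linear phases, and put $\varrho=k_2/k_1$. At consecutive zeros of $\cos\varphi_{1,m}$, the values of $\varphi_{2,m}$ differ by $\pm\varrho\pi$. If $\varrho\notin\Z$, then $|\cos\varphi_{2,m}|\ge c$ at one of any two consecutive zeros. If $\varrho\in\Z$, then at every zero
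\[
\varphi_{2,m}\equiv\varrho\pi/2+\phi_2-\varrho\phi_1+m(1-\varrho)\arg X_0\pmod\pi .
\]
These values are different for $m=0$ and $m=1$, so one of them has nonzero cosine. For perturbed phases, the intermediate value theorem gives a zero within $O(\eta)$ of the one just found. It remains to take $\ell$ large and $\eta$ small.
\end{proof}

\section{Proof of Theorem \ref{thm:ball}}

Write $b_j=b^1_j$. We assume (\ref{eq:nondeg}), that all $a_i\ne0$, that the $|b_j|$ are nonzero and distinct, and that $\arg(-b_1-\I\pi/2)\notin\pi\Q$. This excludes a null set. Take $s=\max|w_j|\le\delta$ in (\ref{eq:form}), with all $w_j\ne0$, and let $k\ge k_1$. Then $\max|\omega_j|=1$ and $\delta\kappa\ge k_1$. All estimates in this section are uniform in $w$.

\paragraph{A contour formula}
The first pole of $t_j$ below the real axis is
\[
X_j=-b_j/\omega_j-\I h_j,\qquad h_j=\pi/(2|\omega_j|).
\]
Its other poles in the lower half-plane have $\Im X\le-3\pi/2$. Since $|\Re X_j|=2h_j|b_j|/\pi$, there is $\gamma\in(0,1/2)$, depending only on $b$, such that the poles with $h_j\le\pi/2+2\gamma$ have mutual distances at least $c$. Choose $h\in[\pi/2+\gamma,\pi/2+2\gamma]$ at distance at least $\gamma/(2n+2)$ from every $h_j$. Let $J=\{j:h_j<h\}$. For $j\in J$, let $\Gamma_j$ be the positively oriented circle of radius $M\delta$ about $X_j$.

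In the strip $-h\le\Im X\le0$, on and outside these circles, we have $|t|\le C/(M\delta)$ for small $\delta$, with $C$ independent of $M$. Fix $M$ so large that $|Vt|\le r$ there for all $|\zeta|<12$. Then $\Phi$ is holomorphic and bounded on this region.

On the line $X=\xi-\I h$, the explicit form of $\chi$ and the chain rule give
\[
|\chi|\le C(1+|\xi|),\quad|\chi'|\le C,\quad|\chi''|\le C\sum_j|\omega_j|e^{-|\omega_j\xi|},\quad|\Phi^{(o)}|\le C\sum_j|\omega_j|^oe^{-|\omega_j\xi|}\ \ (o=1,2).
\]
So $\int|g''|\dd\xi\le C$ on that line, however small some of the $\omega_j$ are. Shift the contour in $F[g]=-\kappa^{-2}F[g'']$ to this line, and integrate by parts twice on each circle. This gives
\begin{equation}\label{eq:contour}
F[g](\kappa)=-\sum_{j\in J}\oint_{\Gamma_j}g(X)e^{-\I\kappa X}\dd X+O(e^{-h\kappa}).
\end{equation}
The same formula holds for $\chi t_j^q$, $q\le3$, in place of $g$.

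\paragraph{Upper bound}
Let $p_j\in\{0,1,2\}$ be the order of the pole of $\chi$ at $X_j$. It is zero unless $j=m$. Put
\[
B_j=\delta^{1-p_j}e^{-h_j\kappa},\qquad B=\max_{j\in J}B_j .
\]
Then $\delta e^{-\pi\kappa/2}\le B\le\delta^{-1}e^{-\pi\kappa/2}$, and $e^{-h\kappa}\le\delta B$ for small $\delta$. Since $|g|\le C\delta^{-p_j}$ on $\Gamma_j$, (\ref{eq:contour}) yields, for $|\zeta|<12$ and some $C\geq1$,
\begin{equation}\label{eq:upper}
|F[g](\kappa)|\le K:=CBe^{M\delta\kappa},\qquad|F[\Upsilon](k)|\le Cs^{-1}e^{-(\pi/2-M\delta)\kappa}\le e^{-\kappa}.
\end{equation}
In particular $|D(k)|\le\|f\|_1+1$. As $\nu\le\delta/s$, we obtain
\[
|\partial_\theta L(k)|\le Cs^{-2}e^{-(\pi/2-M\delta)\kappa}\le e^{-(\pi/2-\epsilon)\kappa}
\]
for small $\delta$, uniformly in $k\ge k_1$.

\paragraph{Lower bound}
Let $k=k_1$, and choose $j\in J$ with $B_j=B$. Write $\chi=\alpha(X-X_j)^{-p_j}(1+O(X-X_j))$. We check that $c\le|\alpha|\le C$. If $p_j>0$, then $\alpha$ is $1/\omega_j$, $-1/\omega_j^2$ or $-X_j/\omega_j^2$. If $p_j=0$, maximality of $B_j$ forces $|\omega_j|=1$, and $\alpha=\chi(X_j)$ is bounded because the poles are separated. Moreover, $u_m(X_j)$ then lies on one of the two fixed segments $b_m+[-1,1](\pm b_j-\I\pi/2)$. These contain no zero of $\sigma$ because $b_m\ne0$, and $\sigma'$ has no zeros at all. Together with $|X_j|\ge\pi/2$, this gives $|\alpha|\ge c$.

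For $q=2,3$, the function $\chi t_j^q$ is meromorphic, and (\ref{eq:contour}) gives
\begin{equation}\label{eq:res}
\delta^qF[\chi t_j^q](\kappa)=-2\pi\I\,\alpha\,\frac{\delta^q}{\omega_j^{q}}\,\frac{(-\I\kappa)^{p_j+q-1}}{(p_j+q-1)!}\,e^{-\I\kappa X_j}\,(1+O(\delta)).
\end{equation}
Indeed, the displayed main term has modulus at least $cB(\delta\kappa)^{p_j+q-1}\ge cB\delta\kappa$. The remaining terms of the residue at $X_j$ are smaller by a factor $O(1/\kappa)=O(\delta)$. The only other possible pole is $X_m$ with $m\in J\setminus\{j\}$, and it contributes at most $C\delta^q(\delta\kappa)^{p_m-1}B_m\le C\delta^2B\delta\kappa$. The line contributes $O(\delta B)$.

The ratio of the main terms in (\ref{eq:res}) for $q=2$ and $q=3$ is purely imaginary. Hence, for at least one of these two values,
\[
\delta^q\bigl|\Re\bigl(\overline{F[f](k_1)}\,F[\chi t_j^q](\kappa)\bigr)\bigr|\ge cB .
\]
By (\ref{eq:upper}) and $\delta\kappa\ge k_1$, Lemma \ref{lem:small} applies with $A=C_1\delta\kappa$, for a large constant $C_1$ and all small $\delta$. Take $T=\epsilon\kappa/2$, so that $T/A=\epsilon/(2C_1\delta)$. Since $\nu/s\ge1$, we get
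\[
|\partial_\theta L(k_1)|\ge\delta e^{-(\pi+\epsilon)\kappa/2}\ge e^{-(\pi/2+\epsilon)\kappa}
\]
outside a set of $(V,U)$ of measure at most $Ce^{-c/\delta}$. Integrate over $w$, sum over the finitely many $\theta$, and divide by the volume of $B_\delta$. The resulting power of $\delta$ is absorbed by decreasing $c$. Finally, choosing $\epsilon$ with $(\pi/2+\epsilon)k_1<(\pi/2-\epsilon)k_2$ gives the bound on $\Pd(\Ex)$. This proves (i).

\paragraph{Proof of (ii)}
Fix a path from neuron $1$ of the first layer to the output. Let its weights in layers $2,\dots,H$ lie in $[\delta^2,2\delta^2]$, and let all other hidden weights except $w_1$ have modulus at most $\delta^{2H}$. These values form a set of measure at least $\delta^C$; fix one of them. Let $w_1=s=1/\tau$ with $\tau\in[\delta^{-1}+1,\delta^{-1}+1+\ell]$, where $\ell$ is the constant from Lemma \ref{lem:phase} for the phases found below. For small $\delta$ we have $W\in B_\delta$, $J=\{1\}$ and $X_1=-b_1-\I\pi/2$.

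On $\Gamma_1$ we have $z^l=b^l+O(\delta)$ for $l\ge2$. Summing over paths gives $\partial\Upsilon/\partial t_1=\Lambda(1+O(\delta))$ there. Here $\Lambda$ is the product of the path weights after the first layer and the factors $\sigma'(b^l_i)$, $l\ge2$, along the path. It is real, of fixed sign, independent of $\tau$, and of order $\delta^{2H-2}$. Put $\theta_0=b_1$ and $\theta_1=w_1$. Since $\delta\tau$ is bounded, (\ref{eq:contour}) gives
\[
F[\partial_{\theta_m}\Upsilon](k_q)=2\pi k_q\Lambda\,\tau^{2+m}X_1^m\,e^{-\I k_q\tau X_1}(1+O(\delta))\qquad(q=1,2,\ m=0,1).
\]
Also $D(k_q)=-F[f](k_q)(1+O(\delta))$. Apply Lemma \ref{lem:phase} to the arguments of $\overline{D(k_q)}F[\partial_{\theta_m}\Upsilon](k_q)$. For some $\theta\in\{\theta_0,\theta_1\}$, the derivative $\partial_\theta L(k_1)$ vanishes at a point $\tau_0$, while $|\partial_\theta L(k_2)|\ge\delta^Ce^{-\pi k_2/(2\delta)}$ for $|\tau-\tau_0|\le\eta$.

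On the contour, $|\partial_{w_1}\partial_\theta\Upsilon|\le\delta^{-C}(1+|X|^2)|\sigma'(u_1)|$. The same contour shift therefore shows that the $\tau$-derivative of $\partial_\theta L(k_1)$ is at most $\delta^{-C}e^{-\pi k_1/(2\delta)}$ in modulus. So (\ref{eq:priority}) fails on an interval of $\tau$, and hence of $w_1$, of length at least $\delta^Ce^{-\pi(k_2-k_1)/(2\delta)}$. Fubini's theorem completes the proof. \qed

\section{Proof of Theorem \ref{thm:ray}}

In this section the network with parameter $\Theta$ is regarded as a function of a complex input $X$. Put $\rho_0=\infty$ and $S_l=\{|\Im X|<\rho_l\}$.

\begin{lem}\label{lem:poles}
For almost every $\Theta$, the following holds for every neuron $(l,i)$. The function $z^l_i$ is holomorphic in $S_{l-1}$. Among the poles of $\sigma(z^l_i)$ in the lower half of $S_{l-1}$, there is exactly one closest to the real axis; call it $X^l_i$. It satisfies
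\[
\Re\,(z^l_i)'(X^l_i)\ne0,\qquad\arg X^l_i\notin\pi\Q,\qquad\partial_\theta z^l_i(X^l_i)\ne0,
\]
where $\theta$ is any parameter of this neuron or of an earlier layer. Within each layer, the numbers $\Im X^l_i$ are distinct. In particular $\rho_l=\min_i|\Im X^l_i|\in(0,\rho_{l-1})$.
\end{lem}

\begin{proof}
For $l=1$ we have $X^1_j=-b_j^1/w_j-\I\pi/(2|w_j|)$, and the claims are immediate. Let $l\ge2$ and fix earlier layers for which the claims hold. By Fubini's theorem we may treat the neurons of layer $l$ one after another. Write
\[
z=z^l_i=\lambda y+\beta,\qquad y(X)=\xi\cdot\sigma(z^{l-1}(X)),\qquad|\xi|=1,\ \lambda>0,\ \beta\in\R .
\]
The function $y$ and its parameter derivatives are polynomials in $X$ and the outputs of earlier neurons, so they are holomorphic in $S_{l-1}$. By induction over the layers, every neuron tends to real limits as $\Re X\to\pm\infty$, exponentially fast and uniformly on horizontal strips of finite width.

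After discarding a null set, all entries of $\xi$ are nonzero, $y(+\infty)\ne y(-\infty)$, and $\partial_\theta y(1)\ne0$ for each earlier parameter $\theta$. Indeed, once the signs of the $w_j$ are fixed, the quantities required to be nonzero are analytic in the parameters. Each of them is nonzero for a suitable network consisting of one path. We now vary only $(\beta,\lambda)$.

\emph{Existence.} Exactly one neuron of layer $l-1$ has a pole $X_0$ on the line $\Im X=-\rho_{l-1}$, and the other neurons of that layer are holomorphic near $X_0$. Thus $z$ has a simple pole at $X_0$, with a residue $\alpha$ such that $\Re\alpha\ne0$. Let $\mathcal P=\I\pi(\Z+\frac12)$ be the set of poles of $\sigma$. For large $p\in\mathcal P$, local inversion of $1/z$ gives a solution of $z(X)=p$ with $X=X_0+\alpha/p+O(|p|^{-2})$. For one sign of $\Im p$ this solution lies inside $S_{l-1}$. Every closed substrip of $S_{l-1}$ contains only finitely many poles of $\sigma(z)$, because $z$ is nonconstant and has real limits at both ends. No pole is real. So a closest pole exists.

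\emph{Avoiding null sets.} A pole of $\sigma(z)$ solves $y(X)=(p-\beta)/\lambda$ for some $p\in\mathcal P$. For each $p$, the map $(\beta,\lambda)\mapsto\zeta=(p-\beta)/\lambda$ is a diffeomorphism onto a half-plane. If $Z\subset S_{l-1}$ has area zero, then so has $y(Z)$. Hence, for almost every $(\beta,\lambda)$, no pole lies in $Z$. Apply this to the union of $\{\Re y'=0\}$, the rays $\arg X\in\pi\Q$, the zeros of the functions $\partial_\theta z$, and the horizontal lines through the points $X^l_{i'}$ with $i'<i$. This is a null set that does not depend on $(\beta,\lambda)$. All claims except uniqueness follow.

\emph{Uniqueness.} Suppose that, for a set of $(\beta,\lambda)$ of positive measure, two distinct poles have equal imaginary parts. The set $\{y'\ne0\}$ has a countable base of discs on which $y$ is injective. So there are $p,p'\in\mathcal P$ and local inverses $\phi,\tilde\phi$ of $y$, with disjoint ranges, such that
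\[
\Im\phi(\zeta_1+\I\zeta_2)=\Im\tilde\phi(\zeta_1+\I\varrho\zeta_2),\qquad\varrho=p'/p\in\R\setminus\{0\},
\]
on a set of real $(\zeta_1,\zeta_2)$ of positive area. By analyticity this identity holds on an open set. There are three cases.
\begin{itemize}
\item If $\varrho=1$, then $\tilde\phi=\phi+x_0$ with $x_0$ real and nonzero. Thus $y$ has period $x_0$, which contradicts $y(+\infty)\ne y(-\infty)$.
\item If $\varrho=-1$, then $\phi(\zeta)+\overline{\tilde\phi(\bar\zeta)}$ is a real constant $x_0$. Since $y$ is real on $\R$, we get $y(x_0-X)=y(X)$, and the same contradiction.
\item If $\varrho^2\ne1$, then $\Im\phi$ is annihilated by both $\partial_1^2+\partial_2^2$ and $\varrho^2\partial_1^2+\partial_2^2$. Hence $\Im\phi''=0$, and $\phi$ is a polynomial. The identity $\phi(y(X))=X$ then holds throughout $S_{l-1}$, although $y$ is bounded on $\R$.\qedhere
\end{itemize}
\end{proof}

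\paragraph{Asymptotics of the gradients}
Fix $\Theta$ as in Lemma \ref{lem:poles}, with all $a_i\ne0$, and let $g_\theta=\partial_\theta\Upsilon$ at $\Theta$. Then $g_{a_i}=\sigma(z^H_i)$, and for every other parameter
\[
g_\theta=\sum_ia_i\,\sigma'(z^H_i)\,\partial_\theta z^H_i .
\]
By the lemma, $g_\theta$ is meromorphic in $S_{H-1}$ and has a unique closest pole $X_\theta$ below the real axis. This pole is one of the $X^H_i$, and its order is $o_\theta\in\{1,2\}$. Put $h_\theta=|\Im X_\theta|\ge\rho_H$; equality holds when $H\geq2$ and $\theta$ is in the first layer. Shift the contour in $F[g_\theta]=(\I\kappa)^{-1}F[g_\theta']$ to $\Im X=-h_\theta-\gamma$, with $\gamma>0$ so small that no other pole is met. The integral over the new line and its $\kappa$-derivative are $O(e^{-(h_\theta+\gamma)\kappa})$. Therefore
\[
F[g_\theta](\kappa)=c_\theta\,\kappa^{o_\theta-1}e^{-\I\kappa X_\theta}(1+E_\theta(\kappa)),\qquad c_\theta\ne0,\qquad E_\theta,E_\theta'\to0\ \text{ as }\kappa\to\infty .
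\]

Let $\tau=1/s$. The network with parameter $\Theta_s$ is $\Upsilon(sx)$. Its derivative in $\theta$ is $g_\theta(sx)$, multiplied by $\tau$ if $\theta$ is a first-layer weight. Its residual $D(k_q)=\tau F[\Upsilon](k_q\tau)-F[f](k_q)$ tends to $-F[f](k_q)$, with $\tau$-derivative tending to zero. By (\ref{eq:grad}), at $\Theta_s$,
\begin{equation}\label{eq:cos}
\partial_\theta L(k_q)=(C_{\theta,q}+o(1))\,\tau^{N_\theta}e^{-h_\theta k_q\tau}\cos\varphi_{\theta,q}(\tau).
\end{equation}
Here $C_{\theta,q}>0$, the exponent $N_\theta$ does not depend on $q$, and
\[
\varphi_{\theta,q}=-k_q\tau\Re X_\theta+\arg c_\theta-\arg(-F[f](k_q))+o(1),\qquad\varphi_{\theta,q}'\to-k_q\Re X_\theta\ne0 .
\]

\paragraph{The exceptional set}
Put $\Delta=k_2-k_1$. By (\ref{eq:cos}), failure of (\ref{eq:priority}) at $\theta$ implies $|\cos\varphi_{\theta,1}(\tau)|\le Ce^{-\rho_H\Delta\tau}$. Since $\varphi'_{\theta,1}$ has a nonzero limit, such $\tau$ fill a subset of $[T,T+1]$ of measure at most $Ce^{-\rho_H\Delta T}$ for large $T$. Sum over $\theta$ and $T=\delta^{-1},\delta^{-1}+1,\dots$, and use $|\mathrm ds|=\tau^{-2}\mathrm d\tau\le\delta^2\mathrm d\tau$. This gives the upper bound in (\ref{eq:ray}).

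For the lower bound, let $j$ maximize $|w_j|$. The parameters $b^1_j$ and $w_j$ have the same pole $X_0$, with $|\Im X_0|=\rho_H$. Since $g_{w_j}=Xg_{b^1_j}$, we have $c_{w_j}=X_0c_{b^1_j}$. Apply Lemma \ref{lem:phase} on $[\delta^{-1}+1,\delta^{-1}+1+\ell]$. For one of these two parameters, $\cos\varphi_{\theta,1}$ vanishes at some $\tau_0$, while $|\cos\varphi_{\theta,2}|\ge\eta$ within distance $\eta$ of $\tau_0$. As $\varphi'_{\theta,1}$ is bounded, (\ref{eq:cos}) shows that (\ref{eq:priority}) fails for $|\tau-\tau_0|\le ce^{-\rho_H\Delta/\delta}$. The corresponding values of $s$ have measure at least $c\delta^2e^{-\rho_H\Delta/\delta}$.

Finally, the validity of (\ref{eq:ray}) is unaffected by replacing $w$ with a positive multiple. By Fubini's theorem, for almost every value of the other parameters, it holds for almost every unit vector $w$. In polar coordinates, the exceptional proportion of the ball is the spherical average of
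\[
n\delta^{-n}\int_0^\delta\mathbf 1_{\Ex}(\Theta_s)\,s^{n-1}\dd s\le\min\Bigl\{1,\ \frac n\delta\,|\{s\in(0,\delta):\Theta_s\in\Ex\}|\Bigr\}.
\]
This average tends to zero by dominated convergence. \qed

\section{Proof of Theorem \ref{thm:dim}}

Assume (\ref{eq:nondeg}) and take $s=\delta$ in (\ref{eq:form}). The distribution of $\omega=w/\delta$ under $\Pd$ does not depend on $\delta$. By dominated convergence, it suffices to prove (i) conditionally on almost every $\omega$. Constants may now depend on $\omega$.

For almost every $\omega$, any $d$ of the vectors $k,\omega_1,\dots,\omega_n$ are linearly independent. The minimum defining $\|k\|_\omega$ is then attained at a representation $k=\sum_{j\in J}\lambda_j\omega_j$ with $|J|=d$ and all $\lambda_j\ne0$. A maximizer $y$ in (\ref{eq:norm}) satisfies $\omega_j\cdot y=\operatorname{sgn}\lambda_j$ for $j\in J$, and these equations determine it. There are finitely many choices of $J$ and of the signs. So, after discarding another null set, all coordinates of $y$ are nonzero and
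\begin{equation}\label{eq:vertex}
0<|\omega_m\cdot y|<1\qquad(m\notin J).
\end{equation}
Put $E=\exp(-\frac\pi2\kappa\cdot y)=\exp(-\frac\pi2\|k\|_w)$.

\paragraph{Upper bound}
If $\Im X=-\varrho y$ with $0\le\varrho\le\pi/2-M\delta$, then $|t|\le C/(M\delta)$ and $|\sigma'(u_j)|\le C\delta^{-2}e^{-2|\Re u_j|}$. Fix $M$ so large that $|Vt|\le r$ there for $|\zeta|<12$. We may then shift the integrals in (\ref{eq:FT}), written in the variable $X$, to $\Im X=-(\pi/2-M\delta)y$. On this set $|e^{-\I\kappa\cdot X}|\le CE$. Hence, for $|\zeta|<12$,
\begin{equation}\label{eq:upperd}
|F[g](\kappa)|\le K:=\delta^{-C}E,\qquad|F[\Upsilon](k)|\le\delta^{-d}K .
\end{equation}
This gives $|\partial_\theta L(k)|\le C\delta^{-d}K$, which is the upper half of (i).

\paragraph{Lower bound}
Fix $j_0\in J$ and consider
\[
g_0=\chi\prod_{j\in J}(1-t_j^2),\qquad g_1=t_{j_0}g_0 .
\]
Use $(u_j)_{j\in J}$ as coordinates, so that $\kappa\cdot X=\delta^{-1}\sum_{j\in J}\lambda_j(u_j-b^1_j)$. Let $X^*$ be the point with coordinates $u_j^*=-\I\frac\pi2\operatorname{sgn}\lambda_j$. Then $\Im X^*=-\frac\pi2y$ and $|e^{-\I\kappa\cdot X^*}|=E$.

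We can write $g_0=Q(u)\prod_{j\in J}\phi_j(u_j)$. Here $\phi_j$ is meromorphic, decays exponentially in real directions, and has a pole of some order $o_j\ge2$ at $u_j^*$. The factor $Q$ is a possibly empty product of functions $X_p$, $\sigma(u_m)$, $\sigma'(u_m)$ with $m\notin J$. By (\ref{eq:vertex}), $Q$ is holomorphic and of at most linear growth when $\Im u$ is near the segment from $0$ to $\Im u^*$. Moreover $Q(u^*)\ne0$, by (\ref{eq:vertex}) and $y_p\ne0$.

Fix a small $\gamma>0$. In the integral $F[g_0](\kappa)$, first move all contours together to $\Im u=(1-\gamma)\Im u^*$. Then move them one at a time to $\Im u_j=(1+\gamma)\Im u_j^*$. This produces $2^d$ terms, in which each variable contributes either a residue or an integral over its final line. Every term containing an integral is $O(\delta^{-C}Ee^{-c/\delta})$, because all $\lambda_j\ne0$. The term with $d$ residues gives
\[
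F[g_0](\kappa)=\alpha\,e^{-\I\kappa\cdot X^*}\prod_{j\in J}\frac{(-\I\lambda_j/\delta)^{o_j-1}}{(o_j-1)!}\;(1+O(\delta)),
\]
with $\alpha\ne0$ independent of $\delta$. Multiplication by $t_{j_0}$ raises $o_{j_0}$ by one and leaves $\alpha$ unchanged. Thus
\[
F[g_1](\kappa)=\frac{-\I\lambda_{j_0}}{o_{j_0}\delta}\,F[g_0](\kappa)\,(1+O(\delta)).
\]
The leading factor is purely imaginary, so $|\Re(\overline{F[f](k)}F[g_o](\kappa))|\ge cE$ for $o=0$ or $o=1$. Both $g_0$ and $g_1$ are fixed real linear combinations of functions $\chi t^q$ with $|q|\le2d+1$. One of these functions therefore obeys the same lower bound, with a smaller $c$.

By (\ref{eq:upperd}), Lemma \ref{lem:small} applies with $A=C_1\log(1/\delta)$ for a large $C_1$. Take $T=\frac12\log^3(1/\delta)$. For small $\delta$ we get $|\partial_\theta L(k)|\ge Ee^{-\log^3(1/\delta)}$ outside a set of $(V,U)$ of measure at most $Ce^{-c\log^2(1/\delta)}$. Conditionally on $\omega$, the pair $(V,U)$ is uniform on a ball of volume at least $\delta^C$. So the conditional probability of this set tends to zero, and (i) follows.

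\paragraph{Proof of (ii) and (iii)}
If $k_2=\varrho k_1$, then $\|k_2\|_\omega=|\varrho|\,\|k_1\|_\omega$. If $k_1,k_2$ are linearly independent, extend them to a basis. For $\varrho>0$, let $T_\varrho$ be the linear map that divides $k_2$ by $\varrho$ and fixes the other basis vectors. Applying it to every $\omega_j$ gives
\[
\|k_1\|_{T_\varrho\omega}=\|k_1\|_\omega,\qquad\|k_2\|_{T_\varrho\omega}=\varrho\,\|k_2\|_\omega .
\]
For each spanning $\omega$, these two norms agree for exactly one $\varrho$. Since $T_\varrho$ preserves null sets, Fubini's theorem shows that $\{\|k_1\|_\omega=\|k_2\|_\omega\}$ is null. Each strict inequality holds on a nonempty open set, so $0<P_n<1$.

In both cases, $\|k_2\|_w-\|k_1\|_w=\delta^{-1}(\|k_2\|_\omega-\|k_1\|_\omega)$ exceeds $2\log^3(1/\delta)$ in modulus with probability tending to $1$. By (i), the probability of (\ref{eq:priority}) converges to that of $\|k_1\|_\omega<\|k_2\|_\omega$. This event depends only on the direction of $\omega\in\R^{nd}$, which is uniformly distributed, as it is for Gaussian weights. This proves (ii).

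It remains to let $n\to\infty$. For independent standard Gaussian $w_j$ and each fixed $y$, we have $(2\log n)^{-1/2}\max_{j\le n}|w_j\cdot y|\to|y|$ almost surely. Almost surely this holds on a countable dense set of $y$, and then, by convexity, uniformly on the unit sphere. By (\ref{eq:norm}), $(2\log n)^{1/2}\|k\|_w\to|k|$ for every $k$. Hence $P_n\to1$ when $|k_1|<|k_2|$. \qed

\begin{thebibliography}{99}
\bibitem{basri} R. Basri, D. Jacobs, Y. Kasten and S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. \emph{NeurIPS}, 2019.
\bibitem{box} C. de Boor, K. H\"ollig and S. Riemenschneider. \emph{Box Splines}. Springer, 1993.
\bibitem{cao} Y. Cao, Z. Fang, Y. Wu, D.-X. Zhou and Q. Gu. Towards understanding the spectral bias of deep learning. arXiv:1912.01198.
\bibitem{fefferman} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10 (1994), 507--555.
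\bibitem{gt} P. Grohs and M. Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.
\bibitem{levin} B. Ya. Levin. \emph{Distribution of Zeros of Entire Functions}. Revised edition, American Mathematical Society, 1980.
\bibitem{lu} R. Lu, R. Zhang, W. Li, Z. Wei, D.-L. Deng and Z. Liu. A unified frequency principle for quantum and classical machine learning. arXiv:2601.03169.
\bibitem{luo} T. Luo, Z. Ma, Z.-Q. J. Xu and Y. Zhang. Theory of the frequency principle for general deep neural networks. \emph{CSIAM Trans. Appl. Math.} 2 (2021), 484--507.
\bibitem{rahaman} N. Rahaman, A. Baratin, D. Arpit, F. Draxler, M. Lin, F. A. Hamprecht, Y. Bengio and A. Courville. On the spectral bias of neural networks. \emph{ICML}, 2019.
\bibitem{vb} V. Vla\v{c}i\'c and H. B\"olcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727.
\bibitem{wang} Y. Wang and Y. Gu. General frequency principle for linear approximation classes. arXiv:2610.41179.
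\bibitem{xu} Z.-Q. J. Xu. Understanding training and generalization in deep learning by Fourier analysis. arXiv:1808.04295.
\bibitem{xzlxm} Z.-Q. J. Xu, Y. Zhang, T. Luo, Y. Xiao and Z. Ma. Frequency principle: Fourier analysis sheds light on deep neural networks. \emph{Commun. Comput. Phys.} 28 (2020), 1746--1767. Theorem numbers refer to arXiv:1901.06523.
\bibitem{xzx} Z.-Q. J. Xu, Y. Zhang and Y. Xiao. Training behavior of deep neural network in frequency domain. arXiv:1807.01251.
\end{thebibliography}

\end{document}
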